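\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{latexsym}
\usepackage{fullpage}

\def\eps{\varepsilon}
\def\T{{\cal T}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{\bf An Inverse Ackermann Law for\\ Strong Effective Adaptive Service Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An effective adaptive service curve is a guarantee that holds with high
probability on each fixed time interval. Its strong version must hold on all
subintervals of a window at once. We ask by what factor the violation
probability must grow when the second guarantee is deduced from the first,
with no information on dependence. The known conversion costs a factor that
is quadratic in the window length. Consider $H$ nodes in series with a common
rate-latency curve of latency $T$, and a window of length $nT$. We determine
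the worst-case factor for large $n$, up to constants, for every fixed $H$ and
every fixed end-to-end latency above $HT$ that is not a multiple of $T$.
Without loss of rate, it has order $n^2$, $n\log n$, $n\log\log n$, and
$n\log^* n$ for latencies just above $HT$, $2HT$, $3HT$, and $4HT$, and it
continues through the inverse Ackermann hierarchy. Paths with several nodes
also have intermediate orders, such as $n^{3/2}$ and $n\sqrt{\log n}$. A factor
linear in $n$ is first reached at latency $(2\alpha(n)+O(1))HT$, where $\alpha$
is the inverse Ackermann function. We also determine the effect of giving up a
small fraction of the rate.
\end{abstract}

\section{Introduction}

A service curve promises a flow a certain amount of service, counted from the
time when the network was started. An adaptive service curve
\cite{ACOR99,CO96} renews this promise at every time $t_0$, so that a node
cannot offset poor service after $t_0$ against generous service before it.
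Such a guarantee bounds the delay in terms of the backlog that is actually
present \cite{LBT01}.

Burchard, Liebeherr, and Patek \cite{BLP02} gave two probabilistic versions of
this notion. An {\em effective $\ell$-adaptive service curve} holds with
probability at least $1-\eps$ on each fixed interval of length at most $\ell$.
A {\em strong effective adaptive service curve} holds, with high probability,
on all subintervals of a window of length $\ell$ simultaneously. The first
version is easier to verify. The second can be applied to intervals with random
endpoints, and it concatenates by the convolution formula of the deterministic
calculus. Lemma~2 of \cite{BLP02} converts the first into the second. It shifts
the curve by an arbitrary $a>0$ and multiplies $\eps$ by
$\lceil 2\ell/a\rceil^2/2$. This paper asks what the conversion really costs,
at a single node and along a path.

The passage from fixed times to sample paths occurs throughout the statistical
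network calculus. Boorstyn et al.\ \cite{BBLO00} turn local effective envelopes
into global ones with a family of intervals of geometrically growing lengths,
at the price of a larger rate. Li, Burchard, and Liebeherr \cite{LBL07} work
with a bound on the relevant time scale. Ciucu, Burchard, and Liebeherr
\cite{CBL06} relax the rate of a service curve to make the violation
probabilities summable, and \cite{LBC09} treats heavy tails with a geometric
discretization. Jiang \cite{Jiang06} builds sample path bounds into the
definitions, and Ciucu and Schmitt \cite{CS12} discuss the limits of that
approach. The service curves in these works are not adaptive, and their
guarantees depend on one time variable rather than two. For adaptive service
curves, we know of no improvement of the quadratic factor at an unchanged
rate, and of no lower bound.

The contribution of this paper is to find the order of the cost for
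rate-latency curves. Suppose that each of $H$ nodes has the effective
$\ell$-adaptive service curve $R[t-T]_+$, that nothing is known about dependence
in time or between nodes, and that we want the strong network service curve
$R[t-T']_+$. Let $n=\ell/T$. For fixed $H$ and a fixed non-integer ratio
$T'/T>H$, the worst-case factor has the following order as $n\to\infty$. Here
$1\le p\le H$, and a superscript in parentheses denotes iteration.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c|c}
$\lfloor T'/T\rfloor$ & factor multiplying $\eps$\\ \hline
$H+p-1$ & $n^{1+1/p}$\\
$2H+p-1$ & $n\,(\log n)^{1/p}$\\
$3H+p-1$ & $n\,\log^{(p+1)} n$\\
$4H+p-1$ & $n\,\log^* n$\\
$5H+p-1$ & $n\,(\log^*)^{(p)}\, n$
\end{tabular}
\end{center}
The pattern of the last two rows repeats at each higher level of the inverse
Ackermann hierarchy (Theorem~\ref{thm-main}). Thus the quadratic factor of
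\cite{BLP02} cannot be improved as long as the latency stays within $T$ of its
deterministic value $HT$, but it drops to $n\log n$ once the latency exceeds
$2HT$. No fixed latency gives a linear factor. The latency needed for that is
$(2\alpha(n)+O(1))HT$ (Theorem~\ref{thm-alpha}). If a small fraction $\gamma$
of the rate is given up, the table remains valid, except that the term
multiplying $n$ is evaluated at $\min\{n,1/\gamma\}$. Our construction of strong
network service curves applies to arbitrary nondecreasing curves, which may
differ from node to node (Theorem~\ref{thm-upper}).

To see where these functions come from, consider one heavily backlogged node
with departures $D$, and its lag $Y(t)=t-D(t)/R$. The guarantee on $[s,t]$ says
that $Y(t)-Y(s)\le T$. If this bound were two-sided, we could compare all times
with one reference time, at linear cost. But a node is allowed to catch up, so
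the bounds can be chained only forward in time. We therefore need a small
family of intervals such that every interval of a time grid can be cut into at
most $k$ members of the family. This is a classical problem on range queries,
studied by Yao \cite{Yao82}, Alon and Schieber \cite{AS87}, and Bodlaender,
Tel, and Santoro \cite{BTS94}; see also \cite{BGJRW12,LMS22}. For one node, our
upper bound uses their constructions.

Two further ingredients are needed. First, the known lower bounds on the size
of such families restrict only one method of proof, namely a union bound over a
fixed family. To exclude all methods, we construct random service processes
whose violations are spread thinly over all interval lengths. The recursion is
a probabilistic counterpart of the one in \cite{AS87}, and averaging over
widely separated scales is familiar from lower bounds for circuits of bounded
depth \cite{Pudlak94}. Second, converting the nodes of a path one at a time is
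in general not optimal. The orders with $p\ge 2$ come from sharing part of the
extra latency among all nodes.

Section~\ref{sec-prelim} collects definitions and the combinatorial result that
we borrow. Section~\ref{sec-upper} constructs strong network service curves,
and Section~\ref{sec-lower} constructs networks that violate them.
Section~\ref{sec-tradeoff} combines the two bounds, and
Section~\ref{sec-concl} concludes.

\section{Preliminaries}
\label{sec-prelim}

\subsection{Operators and Traffic}

We use the continuous-time fluid model of \cite{BLP02}. A {\em curve} is a
nondecreasing function that vanishes for $t\le 0$. The convolution of two curves
is
\[
f*g(t)=\inf_{x\in[0,t]}\{f(t-x)+g(x)\}\ .
\]
It is associative and commutative, and $f*g\le f$. The curve $\delta_a$ equals
$0$ for $t\le a$ and $\infty$ for $t>a$. We write $f^{*k}$ for the convolution
of $k$ copies of $f$, with $f^{*0}=\delta_0$. For the {\em rate-latency curve}
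$S(t)=R[t-T]_+$ we have $S^{*k}*\delta_a(t)=R[t-kT-a]_+$.

A flow passes through $H$ nodes in series. Its arrivals to the network are
$A=D^0$, its departures from node $h$ are $D^h$, and $D=D^H$. These are
nondecreasing, left-continuous random processes that vanish at $t=0$ and satisfy
$D^0\ge D^1\ge\dots\ge D^H$. We assume neither independence nor stationarity.

\subsection{Adaptive Service Guarantees}

We say that a system with arrivals $A$ and departures $D$ {\em honors} a curve
$g$ on $[t_0,t]$ if
\begin{equation}
\label{eq-honor}
D(t)\ \ge\ \min\Bigl\{D(t_0)+g(t-t_0),\
\inf_{x\in[t_0,t]}\{A(x)+g(t-x)\}\Bigr\}\ .
\end{equation}
In the notation of \cite{BLP02}, this reads $D(t_0,t)\ge A*_{t_0}g(t)$. The
system may be the whole network, or node $h$ with arrivals $D^{h-1}$ and
departures $D^h$.

A non-random curve $g$ is an {\em effective $\ell$-adaptive service curve} with
violation probability $\eps$ if, for each interval of length at most $\ell$, the
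system honors $g$ on that interval with probability at least $1-\eps$. It is a
{\em strong effective adaptive service curve} for intervals of length $\ell$,
with violation probability $\eps'$, if for each interval $I$ of length $\ell$,
\begin{equation}
\label{eq-strong}
Pr\bigl\{\mbox{the system honors $g$ on every $[t_0,t]\subseteq I$}\bigr\}
\ \ge\ 1-\eps'\ .
\end{equation}

\subsection{The Ackermann Hierarchy and Graphs with Short Paths}

Let $F^{(q)}$ denote the $q$-fold composition of a function $F$. For integers
$x\ge 0$, set
\[
F_1(x)=2^x\ ,\qquad F_{i+1}(x)=F_i^{(x)}(1)\ .
\]
The inverse of $F_2$ is $\log^*$. The {\em inverse Ackermann function} is
$\alpha(n)=\min\{i\ge 1: F_i(3)\ge n\}$. An induction over $i$ shows that
$F_i(x+1)\ge 2F_i(x)$, and hence $F_i(x)\ge 2^x$. It follows that, for integers
$u\ge 0$ and $q\ge 1$,
\begin{eqnarray}
2^u\,F_i^{(q)}(x) &\le& F_i^{(q)}(x+u)\ , \label{eq-F1}\\
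F_{i}^{(u)}\bigl(F_{i+1}(x)\bigr) &=& F_{i+1}(x+u)\ , \label{eq-F2}\\
F_i(x+1) &\le& F_{i+1}(x)\qquad (x\ge 3)\ . \label{eq-F3}
\end{eqnarray}
Eqn.~(\ref{eq-F3}) uses that $F_{i+1}(x-1)\ge 2^{x-1}\ge x+1$. For positive
integers $k$, $p$, and $\Delta$, define
\begin{equation}
\label{eq-Phi}
\Phi_{k,p}(\Delta)=\left\{
\begin{array}{ll}
\Delta^p\ , & k=1\ ,\\
2^{\Delta^p}\ , & k=2\ ,\\
F_1^{(p+1)}(\Delta)\ , & k=3\ ,\\
F_i(\Delta)\ , & k=2i\ge 4\ ,\\
F_i^{(p)}(\Delta)\ , & k=2i+1\ge 5\ ,
\end{array}\right.
\end{equation}
and let
\[
\Lambda_{k,p}(m)=\min\{\Delta\ge 1:\ \Phi_{k,p}(\Delta)\ge m\}\ .
\]
Row $k$ of the table in the introduction gives the order of
$n\Lambda_{k,p}(n)$. In all cases,
\begin{equation}
\label{eq-doubling}
\Phi_{k,p}(2\Delta)\ge 2\Phi_{k,p}(\Delta)\ ,\qquad\mbox{and therefore}\qquad
\Lambda_{k,p}(2m)\le 2\Lambda_{k,p}(m)\ .
\end{equation}

A {\em graph} on the points $0,\dots,N-1$ is a set of edges $(u,v)$ with $u<v$.
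The length of an edge is $v-u$, and paths always run from left to right. In a
{\em $k$-hop graph}, any two points $s<t$ are joined by a path of at most $k$
edges.

\begin{lemma} {\bf Sparse $k$-Hop Graphs \cite{AS87,BTS94,Yao82}.}
\label{lem-hop}
If $N\le\Phi_{k,1}(\Delta)$, then there is a $k$-hop graph on $N$ points with at
most $kN\Delta$ edges.
\end{lemma}
Since conventions for the hierarchy vary, we include the standard proof in
Appendix~\ref{app-hop}.

\section{Construction of Strong Network Service Curves}
\label{sec-upper}

In this section, node $h$ has an effective $\ell$-adaptive service curve $S^h$
with violation probability $\eps$, for $h=1,\dots,H$. Let $S^{min}=\min_h S^h$.
For $a>0$ and positive integers $k$ and $p$, we set $N=\lfloor \ell/a\rfloor+1$
and
\begin{equation}
\label{eq-Tkp}
\T_{k,p}=(S^1*\dots*S^H)^{*k}*(S^{min})^{*(p-1)}*\delta_{(H+1)a}\ .
\end{equation}

\subsection{From Graphs to Service Guarantees}

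We will require the nodes to honor their curves only on the edges of a graph on
a time grid. Each edge of a path then costs one copy of a service curve. The
point of the next definition is that a sufficiently short first edge can be had
for free, because on a short range the upstream nodes have not yet used up
their own allowance.

A graph on $N$ points is a {\em $(k,p)$-graph} if there are integers
$1=r_0\le r_1\le\dots\le r_p$ with $r_p\ge N$ such that the following holds for
$q=1,\dots,p$:
\begin{itemize}
\item[(G$_q$)] Any two points $s<t$ with $t-s<r_q$ are joined by a path that
consists of at most $k$ edges, possibly preceded by one additional edge of
length less than $r_{q-1}$.
\end{itemize}
No additional edge is possible for $q=1$. In particular, a $(k,1)$-graph is the
same as a $k$-hop graph.

\begin{lemma}
\label{lem-graph}
If $G$ is a $(k,p)$-graph on $N$ points, then $\T_{k,p}$ is a strong effective
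adaptive network service curve for intervals of length $\ell$, with violation
probability $H|G|\,\eps$.
\end{lemma}

\noindent{\bf Proof.} \
Fix an interval $I=[x_0,x_0+\ell]$ and let $x_j=x_0+ja$ for $j\ge 0$. Then
$x_j\in I$ exactly when $j<N$. With probability at least $1-H|G|\eps$, every node
$h$ honors $S^h$ on $[x_u,x_v]$ for every edge $(u,v)\in G$. We fix such a sample
path and a time $t_0\in I$. The rest of the argument is deterministic.

\medskip\noindent{\em Step 1: The effect of one edge.} \
Set $\hat A(t_0)=D(t_0)$, and $\hat A(x)=A(x)$ for $x>t_0$. For a curve $g$, let
\[
Q_g(t)=\inf_{x\in[t_0,t]}\{\hat A(x)+g(t-x)\}\ .
\]
Since $D(t_0)\le A(t_0)$, the network honors $g$ on $[t_0,t]$ if and only if
$D(t)\ge Q_g(t)$. The function $Q_g$ increases with $g$. From
$g*f(t-x)\le g(y-x)+f(t-y)$ we obtain
\begin{equation}
\label{eq-Q}
Q_{g*f}(t)\le Q_g(y)+f(t-y)\qquad (t_0\le y\le t)\ .
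\end{equation}
Suppose that node $h$ honors $S^h$ on $[y,y']$, where $y\ge t_0$. Applying
Eqn.~(\ref{eq-Q}) to each term in Eqn.~(\ref{eq-honor}) shows that
\begin{equation}
\label{eq-edge}
D^h(y)\ge Q_g(y)\ \mbox{ and }\ D^{h-1}\ge Q_g \mbox{ on } [y,y']
\quad\Longrightarrow\quad D^h(y')\ge Q_{g*S^h}(y')\ .
\end{equation}

\medskip\noindent{\em Step 2: Induction over the nodes.} \
Let $s$ be the smallest index with $x_s\ge t_0$. For $0\le h\le H$ and
$1\le q\le p$, set
\[
U_{h,q}=(S^1*\dots*S^h)^{*k}*(S^{min})^{*(q-1)}*\delta_{(h+1)a}\ ,
\]
where the first factor is omitted for $h=0$. We claim that
\begin{equation}
\label{eq-claim}
D^h(x)\ge Q_{U_{h,q}}(x)\qquad
\mbox{for all $x\in I$ with $t_0\le x<x_{s+r_q}$}\ .
\end{equation}
For $h=0$ this holds because $Q_g\le\hat A\le A$ for every curve $g$. Let $h\ge 1$,
and assume the claim for $h-1$ and all $q$.

Each of the curves $U=U_{h',q'}$ vanishes on $[0,a]$, and $x_s-t_0\le a$. Hence
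\begin{equation}
\label{eq-start}
Q_U(x)\le D(t_0)\le D^h(x)\qquad (t_0\le x\le x_s)\ .
\end{equation}
This proves Eqn.~(\ref{eq-claim}) for $x\le x_s$. For $x>x_s$, let $j$ be the
largest index with $x_j\le x$. Then $s\le j<N$ and $j-s<r_q$. Take the path from
$s$ to $j$ given by (G$_q$), or the empty path if $j=s$. Let $u$ be the right end
of its additional edge, and let $u=s$ if there is no such edge. We first show
that
\begin{equation}
\label{eq-free}
D^h(x_u)\ge Q_{U_{h-1,q}}(x_u)\ .
\end{equation}
If $u=s$, this is Eqn.~(\ref{eq-start}). Otherwise $q\ge 2$ and $u-s<r_{q-1}$. By
Eqn.~(\ref{eq-start}) and the inductive assumption for $q-1$, we may apply
Eqn.~(\ref{eq-edge}) on $[x_s,x_u]$ with $g=U_{h-1,q-1}$. Since
$U_{h-1,q-1}*S^h\ge U_{h-1,q}$, this gives Eqn.~(\ref{eq-free}).

By the inductive assumption, $D^{h-1}\ge Q_{U_{h-1,q}}$ on $[x_u,x_j]$, and the same
holds for every smaller curve. We can thus apply Eqn.~(\ref{eq-edge}) to the
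remaining edges in turn, with $g=U_{h-1,q}*(S^h)^{*i}$ for $i=0,1,\dots$. There
are at most $k$ such edges, so
\[
D^h(x)\ \ge\ D^h(x_j)\ \ge\ Q_{U_{h-1,q}*(S^h)^{*k}}(x_j)\ \ge\ Q_{U_{h,q}}(x)\ .
\]
The last inequality is Eqn.~(\ref{eq-Q}) with $f=\delta_a$. This proves
Eqn.~(\ref{eq-claim}).

\medskip\noindent{\em Step 3: Conclusion.} \
Since $r_p\ge N$, the point $x_{s+r_p}$ lies to the right of $I$. For $h=H$ and
$q=p$, Eqn.~(\ref{eq-claim}) therefore says that the network honors
$U_{H,p}=\T_{k,p}$ on $[t_0,x]$ for all $x\in I$ with $x\ge t_0$. The time
$t_0\in I$ was arbitrary.
\hfill$\Box$

\subsection{A Family of Conversions}

\begin{theorem} {\bf Strong Network Service Curves.}
\label{thm-upper}
Suppose that each node $h=1,\dots,H$ has a nondecreasing effective
$\ell$-adaptive service curve $S^h$ with violation probability $\eps$. For all
$a>0$ and all positive integers $k$ and $p$, the curve $\T_{k,p}$ in
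Eqn.~(\ref{eq-Tkp}) is a strong effective adaptive network service curve for
intervals of length $\ell$, with violation probability
\[
\eps'=10\,kpH\cdot N\Lambda_{k,p}(N)\,\eps\ ,\qquad N=\lfloor\ell/a\rfloor+1\ .
\]
\end{theorem}

For $k=p=1$, this is, up to constants, the combination of Lemma~2 and Theorem~7
of \cite{BLP02}. If all $S^h$ are subadditive, then $\T_{k,1}$ does not depend on
$k$, and Lemma~\ref{lem-graph} applied to the edges $(u,u+1)$ gives
$\eps'=HN\eps$ for this curve. A superlinear cost can therefore arise only for
curves that are not subadditive, such as curves with a positive latency.

\medskip
\noindent{\bf Proof.} \
Let $\Delta=\Lambda_{k,p}(N)$, and $r_q=\Phi_{k,q}(\Delta)$ for $q=1,\dots,p$. By
Lemma~\ref{lem-graph}, it suffices to establish (G$_1$), \dots, (G$_p$) in turn,
adding at most $10kN\Delta$ edges each time.

\medskip\noindent{\em Step 1: The first range.} \
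Cover the points by windows of $2r_1$ consecutive points that start at the
multiples of $r_1$, truncated at $N-1$. Each point lies in at most two windows,
and two points at distance less than $r_1$ lie in a common window. By
Eqn.~(\ref{eq-doubling}), Lemma~\ref{lem-hop} applies to each window with
$2\Delta$ in place of $\Delta$. Thus $4kN\Delta$ edges suffice to join all points at
distance less than $\Phi_{k,1}(\Delta)$ by paths of at most $k$ edges. This
statement holds for all values of $k$, $N$, and $\Delta$, and it gives (G$_1$).

\medskip\noindent{\em Step 2: Extending the range.} \
Let $q\ge 2$ and $b=r_{q-1}$. Pairs at distance less than $b$ are taken care of by
(G$_{q-1}$). So nothing has to be added if $b\ge N$, or if $k\ge 4$ is even, since
then $r_q=b$. In the remaining cases, call the multiples of $b$ {\em hubs}. There
are at most $2N/b$ of them. Join each point that is not a hub to the next hub on
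its right, if there is one. This adds at most $N$ edges, all shorter than $b$. If
$t-s\ge b$, then the first hub $u\ge s$ satisfies $u<t$. It remains to join each
hub $u$ to each point $t$ with $0<t-u<r_q$ by at most $k$ edges.

If $k=1$, then $r_q=b\Delta$. We add all these pairs as edges. There are at most
$\Delta$ of them for each $t$.

If $k=2$, then $b\ge 2$ and $r_q=b^\Delta$. Choose $0\le j<\Delta$ with
$b^j\le t-u<b^{j+1}$, and let $v$ be the largest multiple of $b^j$ that does not
exceed $t$. Then $u<v\le t$. We add the edge $(u,v)$ and, if $v<t$, the edge
$(v,t)$. For given $u$ and $j$ there are at most $b$ possible values of $v$, while
$t$ and $j$ determine $v$. So at most $(2N/b)\Delta b+N\Delta=3N\Delta$ edges are
added.

If $k=2i+1\ge 3$, then $r_q=F_i(b)=\Phi_{2i,1}(b)$. We apply Step~1 to the sequence
of hubs, with $2i$ in place of $k$ and $b$ in place of $\Delta$. This takes at most
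$8i(2N/b)b\le 8kN$ edges, and joins $u$ to the last hub $v\le t$ by at most $2i$
edges. At most $N$ further edges join each remaining point to the hub on its left.

In each case, at most $10kN\Delta$ edges have been added.
\hfill$\Box$

\section{Networks with a Large Violation Probability}
\label{sec-lower}

We now construct networks in which the lag of the flow climbs by one latency $T$
at a time. A node fails to honor its curve only on intervals in which it is
responsible for more than one step of the climb. The task is to choose the
pauses between the steps so that no fixed interval is likely to be of this kind.

\subsection{Random Staircases}

A {\em staircase of order} $j\ge 0$ is a partition of a finite set of consecutive
integers into $j+2$ nonempty blocks of consecutive integers, numbered
$0,\dots,j+1$ from left to right. Its {\em size} is the number of points. Blocks
$1,\dots,j$ are called {\em interior}. A pair of points $u<v$ is {\em steep} if
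the numbers of their blocks differ by at least two. A random staircase has
{\em intensity at most} $\mu$ if, for every integer $d$, the expected number of
steep pairs with $v-u=d$ is at most $\mu$.

For integers $b\ge e\ge 2$ and $\Delta\ge 1$, let $\psi_0(b,e,\Delta)=b+e$. For
$j\ge 1$, define
\begin{equation}
\label{eq-psi}
\psi_j(b,e,\Delta)=M_{2e\Delta}\ ,\qquad\mbox{where}\quad
M_0=b\ ,\quad M_{\nu+1}=e+\psi_{j-1}(M_\nu,b,1)\ .
\end{equation}
By induction, $\psi_j(b,e,\Delta)>b$, and the sequence $M_\nu$ is increasing.

\begin{lemma}
\label{lem-stair}
For all $j\ge 0$, $b\ge e\ge 2$, and $\Delta\ge 1$, there is a random staircase of
order $j$ with intensity at most $1/\Delta$ and size at most $\psi_j(b,e,\Delta)$,
whose first block has $b$ points, whose last block has $e$ points, and whose
interior blocks have at least $b$ points each.
\end{lemma}

\noindent{\bf Proof.} \
A staircase of order $0$ has no steep pairs. Let $j\ge 1$, and choose $\nu$
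uniformly from $\{0,\dots,2e\Delta-1\}$. Take the random staircase of order $j-1$
for the parameters $(M_\nu,b,1)$ and reflect it, so that its first block has $b$
points and its last block has $M_\nu$ points. Then append a block of $e$ points.

The result has size at most $M_{\nu+1}$, and each of its interior blocks has at
least $M_\nu\ge b$ points. A steep pair encloses an interior block, so its distance
$d$ satisfies
\[
M_\nu<d<M_{\nu+1}\ .
\]
Hence at most one value of $\nu$ contributes to a given distance $d$. Given this
value, the expected number of steep pairs at distance $d$ inside the reflected
staircase is at most $1$, and at most $e$ pairs at distance $d$ end in the appended
block. The intensity is therefore at most $(1+e)/(2e\Delta)\le 1/\Delta$.
\hfill$\Box$

\bigskip
We will use one staircase for each node. Given $k\ge 1$ and $1\le p\le H$, the
staircase of node $h$ has order
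\begin{equation}
\label{eq-orders}
j_h=\left\{\begin{array}{ll} k\ , & 1\le h\le p\ ,\\ k-1\ , & p<h\le H\ .
\end{array}\right.
\end{equation}

\begin{lemma}
\label{lem-size}
Let $L_0=3$, and let $L_1,\dots,L_H\ge 3$ be integers with
$L_h\le\psi_{j_h}(L_{h-1}-1,2,\Delta)$. Then
\[
L_H\le\Phi_{k,p}(138H\Delta)\ .
\]
\end{lemma}
The proof is a computation, which we defer to Appendix~\ref{app-size}.

\subsection{From Staircases to Networks}

\begin{theorem} {\bf Lower Bound on the Violation Probability.}
\label{thm-lower}
Let $R,T>0$, $k\ge 1$, $1\le p\le H$, and $K=kH+p-1$. Let $0\le T'<(K+1)T$ and
$0\le\gamma<1$. Suppose that $\tau\ge T$ and the integer $\Delta\ge 1$ are such that
$\ell_1=\tau\,\Phi_{k,p}(138H\Delta)$ satisfies
\begin{equation}
\label{eq-fit}
\ell_1\le \ell/2\qquad\mbox{and}\qquad \gamma\,\ell_1\le (K+1)T-T'\ .
\end{equation}
Then, for every $\eps\in(0,1]$, there is a network of $H$ nodes with the following
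properties.
\begin{enumerate}
\item The arrivals are $A(t)=R(t+(K+1)T)$ for $t>0$, and no node transmits at a
rate above $R(1+(K+1)T/\tau)$.
\item On each fixed interval, of any length, each node honors $R[t-T]_+$ with
probability at least $1-\eps$.
\item With probability at least $\min\{1,\eps\Delta\ell/(8\tau)\}$, the network
fails to honor $(1-\gamma)R[t-T']_+$ on some subinterval of $[0,\ell]$.
\end{enumerate}
\end{theorem}

The arrivals are deterministic and conform to a leaky bucket whose parameters do
not depend on $\ell$. In particular, they satisfy the assumptions of \cite{BLP02}.

\medskip
\noindent{\bf Proof.} \
We choose units so that $R=\tau=1$. Then $T\le 1$ and $\ell\ge 4$. We construct a
random episode in which the network always fails, bound the probability that a
node fails on a fixed interval, and finally let the episode occur with a suitable
probability.

\medskip\noindent{\em Step 1: The episode.} \
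Let $z_0=0$. For $h=1,\dots,H$ in turn, draw a staircase from Lemma~\ref{lem-stair}
with $j=j_h$, $b=z_{h-1}+2$, $e=2$, and the given $\Delta$. Place it on the points
$-1,0,\dots,z_h+1$; this defines $z_h$. Its first block is $\{-1,\dots,z_{h-1}\}$
and its last block is $\{z_h,z_h+1\}$. Conditioning on $z_{h-1}$ shows that it has
intensity at most $1/\Delta$. Lemma~\ref{lem-size}, with $L_h=z_h+3$, gives
$z_H<\ell_1$.

Let $\kappa_0=0$ and $\kappa_h=\kappa_{h-1}+j_h+1$. By Eqn.~(\ref{eq-orders}),
$\kappa_H=K+1$. For a point $u$ of the $h$-th staircase, let $w_h(u)$ be
$\kappa_{h-1}$ plus the number of its block. Define $y$ on $\{0,\dots,z_H\}$ by
\[
y(u)=w_h(u)\qquad (z_{h-1}\le u\le z_h)\ .
\]
This is consistent, since $w_h(z_{h-1})=\kappa_{h-1}$ and $w_h(z_h)=\kappa_h$. The
function $y$ rises from $0$ to $K+1$ with increments $0$ or $1$. Let $y_0=0$. For
$h\ge 1$, set at the integers
\[
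y_h(u)=\left\{\begin{array}{ll}
K+1\ , & u\le -1\ ,\\ y(u)\ , & 0\le u\le z_h\ ,\\ 0\ , & u\ge z_h+1\ ,
\end{array}\right.
\]
and interpolate linearly. Then $y_0\le y_1\le\dots\le y_H$, and all slopes lie in
$[-(K+1),1]$. Moreover, $y_h=y_{h-1}$ on $[0,z_{h-1}]$.

Let $\xi$ be uniform on $[1,\ell/2]$ and independent of the staircases. For
$0\le h\le H$, set $D^h(0)=0$ and
\begin{equation}
\label{eq-Dh}
D^h(t)=t+T\bigl(K+1-y_h(t-\xi)\bigr)\qquad (t>0)\ .
\end{equation}
For $h\ge 1$ the formula also holds at $t=0$. Since $T\le 1$, these processes are
nondecreasing. They satisfy $D^0\ge\dots\ge D^H$ and Property~1. In words, the
network empties at time $\xi$, and then a growing backlog is handed from each node
to the next.

\medskip\noindent{\em Step 2: The network fails.} \
Let $g(t)=(1-\gamma)[t-T']_+$, and consider $[\xi,\xi+z_H]\subseteq[0,\ell]$. We have
$D(\xi)=A(\xi)$, the arrivals have slope $1$, and $g$ has slope at most $1$. So the
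right hand side of Eqn.~(\ref{eq-honor}) equals $D(\xi)+g(z_H)$. On the other hand,
\[
D(\xi+z_H)-D(\xi)\ =\ z_H-(K+1)T\ <\ z_H-T'-\gamma z_H\ \le\ g(z_H)\ .
\]
The strict inequality uses Eqn.~(\ref{eq-fit}), together with $z_H<\ell_1$ and
$T'<(K+1)T$.

\medskip\noindent{\em Step 3: A node fails only at steep pairs.} \
For $h\ge 1$ and $0\le x\le t$, we have
\begin{equation}
\label{eq-rise}
D^h(t)<D^h(x)+[t-x-T]_+\quad\Longrightarrow\quad y_h(t-\xi)>y_h(x-\xi)+1\ .
\end{equation}
Indeed, the left hand side forces $t-x>T$, because $D^h$ is nondecreasing, and the
right hand side then follows from Eqn.~(\ref{eq-Dh}).

Suppose that node $h$ fails to honor $[t-T]_+$ on $[t_0,t]$, and write $u=t_0-\xi$
and $v=t-\xi$. Eqn.~(\ref{eq-rise}) with $x=t_0$ gives $y_h(v)>y_h(u)+1$. Since
$0\le y_h\le K+1$, it follows that $u>-1$ and $v<z_h+1$. Since $y_h$ is nonincreasing
on $(-\infty,0]$ and on $[z_h,\infty)$, it also follows that $v>0$ and $u<z_h$. We
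claim that
\begin{equation}
\label{eq-steep}
w_h(\lceil v\rceil)\ \ge\ y_h(v)\ >\ w_h(\lfloor u\rfloor)+1\ .
\end{equation}
The first inequality holds because $w_h$ is nondecreasing and $y_h\le w_h$ on
$\{0,\dots,z_h+1\}$. If $u\ge z_{h-1}$, the second inequality follows from
$y_h(u)\ge w_h(\lfloor u\rfloor)$. If $u<z_{h-1}$, let
$x=\xi+\min\{v,z_{h-1}\}\in[t_0,t]$. At this time $D^{h-1}(x)=D^h(x)$. The failure of
Eqn.~(\ref{eq-honor}) therefore implies the left hand side of
Eqn.~(\ref{eq-rise}) for this $x$. This excludes $x=t$, so $x=\xi+z_{h-1}$, and
\[
y_h(v)>\kappa_{h-1}+1=w_h(\lfloor u\rfloor)+1\ .
\]
This proves Eqn.~(\ref{eq-steep}). Thus $(\lfloor u\rfloor,\lceil v\rceil)$ is a steep
pair of the $h$-th staircase.

\medskip\noindent{\em Step 4: Probabilistic estimate.} \
Fix $[t_0,t]$ and $h$. The distance $\lceil v\rceil-\lfloor u\rfloor$ is one of the two
integers in $[t-t_0,t-t_0+2)$. The expected number of steep pairs with one of these
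distances is at most $2/\Delta$. The probability that $\lfloor t_0-\xi\rfloor$ equals
the left point of a given pair is at most $1/(\ell/2-1)\le 4/\ell$. Since $\xi$ is
independent of the staircases, Step~3 shows that node $h$ fails on $[t_0,t]$ with
probability at most $8/(\ell\Delta)$.

Now run the episode with probability $\min\{1,\eps\Delta\ell/8\}$. Otherwise keep the
same arrivals and let $D^h(t)=t$ for all $h\ge 1$, in which case no node ever fails.
Property~2 follows from the estimate just proved, and Property~3 from Step~2.
\hfill$\Box$

\section{The Trade-off between Latency and Violation Probability}
\label{sec-tradeoff}

Fix $R,T>0$. Consider all networks of $H$ nodes in which every node has the
effective $\ell$-adaptive service curve $R[t-T]_+$ with violation probability $\eps$.
Let $\eps^*$ be the smallest violation probability with which
\[
(1-\gamma)R\,[t-T']_+
\]
is a strong effective adaptive network service curve, for intervals of length
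$\ell$, in all of these networks. We write
\[
n=\ell/T\ ,\qquad m=\min\{n,1/\gamma\}\ ,
\]
with $m=n$ if $\gamma=0$.

\begin{theorem} {\bf Cost of a Strong Guarantee.}
\label{thm-main}
Suppose that $T'/T$ is larger than $H$ and is not an integer. Write
$\lfloor T'/T\rfloor=kH+p-1$ with $k\ge 1$ and $1\le p\le H$. There are positive
constants $c$, $c'$, and $m_0$, depending only on $H$ and $T'/T$, such that
\[
\min\bigl\{1,\ c\,n\Lambda_{k,p}(m)\,\eps\bigr\}\ \le\ \eps^*\ \le\
\min\bigl\{1,\ c'\,n\Lambda_{k,p}(m)\,\eps\bigr\}
\]
for all $\eps\in(0,1]$, $\ell>0$, and $\gamma\in[0,1)$ with $m\ge m_0$.
\end{theorem}

For example, let $H=2$, $\gamma=0$, and $3T<T'<4T$. If the nodes are converted
separately and then concatenated, one of them must be given a latency below $2T$.
By Theorem~\ref{thm-lower} with $H=k=1$, this costs a factor of order $n^2$. The true
cost for the path has order $n^{3/2}$. As a second example, let $H=1$ and
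$n\ge 1/\gamma$. The cost has order $n/\gamma$ for $T<T'<2T$, which corresponds to a
geometric family of intervals as in \cite{BBLO00}. It falls to $n\log(1/\gamma)$ for
$2T<T'<3T$. So a loss of rate makes the cost linear in the window length, and the
hierarchy reappears in the coefficient.

\medskip
\noindent{\bf Proof.} \
Let $K=\lfloor T'/T\rfloor$, $\Phi=\Phi_{k,p}$, and $\Lambda=\Lambda_{k,p}$. All implied
constants depend only on $H$ and $T'/T$. By Eqn.~(\ref{eq-doubling}), changing the
argument of $\Lambda$ by a constant factor changes its value by at most a constant
factor.

\medskip\noindent{\em 1. Proof of the Lower Bound.} \
Let $\theta=\min\{1/2,\,K+1-T'/T\}$ and
\[
\Delta=\left\lfloor\frac{\Lambda(\theta m)-1}{138H}\right\rfloor\ .
\]
Choose $m_0\ge 1$ so that $\Delta\ge 1$ whenever $m\ge m_0$. Then
$\Phi(138H\Delta)<\theta m$, so Eqn.~(\ref{eq-fit}) holds with $\tau=T$.
Theorem~\ref{thm-lower} gives $\eps^*\ge\min\{1,n\Delta\eps/8\}$. The bound follows,
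since $\Lambda(\theta m)\le 138H(\Delta+1)\le 276H\Delta$.

\medskip\noindent{\em 2. Proof of the Upper Bound.} \
With $a=(T'-KT)/(H+1)$, the curve in Eqn.~(\ref{eq-Tkp}) is $g(t)=R[t-T']_+$. If
$\gamma\ell\le 2T'$, then $n=O(m)$, and the bound follows directly from
Theorem~\ref{thm-upper}.

Otherwise $m=1/\gamma$, and $\ell_0=T'/\gamma$ is less than $\ell/2$. Let $I$ be an
interval of length $\ell$. There are $\lceil\ell/\ell_0\rceil$ windows of length
$2\ell_0$ such that every subinterval of $I$ of length at most $\ell_0$ lies in one
of them. We apply Theorem~\ref{thm-upper} to each window. Except with probability
\[
\lceil\ell/\ell_0\rceil\cdot O\bigl((\ell_0/T)\,\Lambda(\ell_0/T)\,\eps\bigr)
=O\bigl(n\Lambda(m)\,\eps\bigr)\ ,
\]
the network honors $g$ on all subintervals of $I$ of length at most $\ell_0$.

We show that it then honors $f=(1-\gamma)g$ on every $[t_0,t]\subseteq I$, by
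induction over $\lceil(t-t_0)/\ell_0\rceil$. This is clear for $t-t_0\le\ell_0$. For a
longer interval, let $u=t-\ell_0$, so that
\[
D(t)\ge\min\Bigl\{D(u)+g(\ell_0),\ \inf_{x\in[u,t]}\{A(x)+g(t-x)\}\Bigr\}\ .
\]
Define $Q_f$ as in the proof of Lemma~\ref{lem-graph}. The second term is at least
$Q_f(t)$, because $g\ge f$. For the first term, we have $D(u)\ge Q_f(u)$ by the
inductive assumption, and $g(\ell_0)=(1-\gamma)R\ell_0$. Since the slope of $f$ is at
most $(1-\gamma)R$, the first term is also at least $Q_f(t)$.
\hfill$\Box$

\bigskip
The lower bound does not rely on fast links. If we take for $\tau$ a sufficiently
large constant multiple of $T$, the same proof applies to networks whose
transmission rates are bounded by $(1+\eta)R$, for any fixed $\eta>0$. The constants
then also depend on $\eta$.

Since $\Lambda_{k,p}$ is unbounded, no fixed latency gives a linear cost at the full
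rate. Theorem~\ref{thm-lower} is uniform in $k$, which allows us to find the
latency that does.

\begin{theorem} {\bf Latency Needed for a Linear Cost.}
\label{thm-alpha}
Let $\gamma=0$, and fix $H$ and a constant $C\ge 14H$. Let $T^*(n)$ be the infimum of
all $T'$ such that $\eps^*\le Cn\eps$ for every $\eps\in(0,1]$. Then
\[
T^*(n)=\bigl(2\alpha(n)+O(1)\bigr)\,HT\qquad (n\to\infty)\ ,
\]
where the implied constant depends only on $H$ and $C$.
\end{theorem}

\noindent{\bf Proof.} \
For the upper bound, let $a=T$ and $i=\alpha(n)$. Then $N=\lfloor n\rfloor+1$ satisfies
$N\le 2n$ and $N\le F_i(4)$. Make every $2i$-th point a hub, so that there are at most
$N/(2i)$ hubs. By Lemma~\ref{lem-hop} with $\Delta=4$, there is a $2i$-hop graph on
the hubs with at most $4N$ edges. Join each remaining point to the nearest hub on
either side, and add all edges $(u,u+1)$. If $[s,t]$ contains a hub, then $s$ and $t$
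are joined by at most $2i+2$ edges. Otherwise $t-s<2i$, and the edges of length one
suffice. We have obtained a $(2i+2)$-hop graph with at most $7N$ edges. By
Lemma~\ref{lem-graph}, $\eps^*\le 14Hn\eps$ at the latency
\[
(2i+2)HT+(H+1)T\ \le\ (2\alpha(n)+4)HT\ .
\]

For the lower bound, let $\Delta=\lfloor 8C\rfloor+1$, $x=138H\Delta$, and
$i=\alpha(n)-1-x$. For large $n$ we have $i\ge 2$. Eqs.~(\ref{eq-F1})
and~(\ref{eq-F3}) and the definition of $\alpha$ give
\[
2F_i(x)\le F_i(x+3)\le F_{i+x}(3)<n\ .
\]
So Theorem~\ref{thm-lower} applies with $k=2i$, $p=1$, and $\tau=T$, for every
$T'\le 2iHT$. It shows that $\eps^*\ge n\Delta\eps/8>Cn\eps$ when $\eps$ is small. Hence
$T^*(n)\ge 2(\alpha(n)-1-x)HT$.
\hfill$\Box$

\section{Conclusions}
\label{sec-concl}

The two probabilistic versions of an adaptive service curve are linked by a
trade-off between latency and violation probability. For paths of nodes with a
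common rate-latency curve, we have determined this trade-off up to constant
factors, at all fixed latencies above $HT$ other than the multiples of $T$
(Theorem~\ref{thm-main}). The quadratic conversion of \cite{BLP02} is its first step,
and at the full rate the number of steps down to a linear cost grows like the
inverse Ackermann function (Theorem~\ref{thm-alpha}). For general curves,
Theorem~\ref{thm-upper} gives upper bounds that hold for every window length.

The matching lower bounds are asymptotic. The threshold $m_0$ obtained from our proof
is very large for $k\ge 2$, and for windows of practical length most of the gain
comes from the step from $n^2$ to $n\log n$. The examples of
Section~\ref{sec-lower} use a flow that sends at the full guaranteed rate and, for
$H\ge 2$, nodes that depend on each other. We have not determined the cost for
independent nodes, or for nodes with different latencies.

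\appendix
\begin{center}
{\LARGE \bf APPENDIX}
\end{center}

\section{Proof of Lemma~\ref{lem-hop}}
\label{app-hop}

We use induction over $k$ and, for each $k$, over $\Delta$. If $k=1$, then
$N\le\Delta$. If $k\ge 2$ and $\Delta=1$, then $N\le 4$. In both cases the complete
graph has at most $kN\Delta$ edges. For odd $k\ge 5$ we can use the graph for $k-1$,
since $\Phi_{k,1}=\Phi_{k-1,1}$. In the remaining cases, let $\Delta\ge 2$.

If $k=2$, join a middle point to all other points. On each side of it there are at
most $2^{\Delta-1}$ points, on which we use the graphs for $\Delta-1$.

If $k=3$, or if $k\ge 4$ is even, let $b=\Phi_{k,1}(\Delta-1)$, and make every $b$-th
point a hub. The number of hubs is at most $N/b\le\Phi_{k-2,1}(b)$. So there is a
$(k-2)$-hop graph on the hubs with at most $(k-2)N$ edges. Join each remaining point
to the nearest hub on either side, which takes at most $2N$ edges. Now $s$ and $t$
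are joined by at most $k$ edges whenever $[s,t]$ contains a hub. Each run of
consecutive points without a hub has fewer than $b$ points. On these runs we use the
graphs for $\Delta-1$, which have at most $kN(\Delta-1)$ edges in total.
\hfill$\Box$

\section{Proof of Lemma~\ref{lem-size}}
\label{app-size}

Throughout, $b\ge e\ge 2$, and $M_\nu$ is the sequence in Eqn.~(\ref{eq-psi}). We write
$\psi_j$ for $\psi_j(b,e,\Delta)$.

\medskip\noindent{\em Step 1: Low orders.} \
We have
\begin{equation}
\label{eq-low}
\psi_1\le 5be\Delta\ ,\qquad \psi_2\le b^{9e\Delta}\ ,\qquad
\psi_3\le 2^{\,b^{11e\Delta}}\ .
\end{equation}
For $j=1$, this follows from $M_{\nu+1}=M_\nu+b+e$. For $j=2$, it follows from
$M_{\nu+1}\le e+5bM_\nu\le b^4M_\nu$. For $j=3$, we have
$M_{\nu+1}\le e+M_\nu^{9b}\le M_\nu^{10b}$ and $10b\le b^5$, so that
$\log_2\psi_3\le b^{10e\Delta}\log_2 b$.

\medskip\noindent{\em Step 2: Higher orders.} \
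We show by induction over $i\ge 1$ that, for all $b\ge e\ge 2$,
\begin{equation}
\label{eq-ind}
b+\psi_j(b,e,1)\le F_i^{(5)}(b)\qquad (j=2i,\ 2i+1)\ .
\end{equation}
We use the elementary inequality $24b^2\le F_1^{(3)}(b)$ for $b\ge 2$. For $i=1$,
Eqn.~(\ref{eq-low}) bounds the left hand side by
$b+F_1^{(2)}(11b^2)\le F_1^{(2)}(24b^2)\le F_1^{(5)}(b)$.

Let $i\ge 2$, and assume Eqn.~(\ref{eq-ind}) for $i-1$. For $j=2i-1$ and $j=2i$, it
gives $M_{\nu+1}\le F_{i-1}^{(5)}(M_\nu)$, because $e\le M_\nu$. Hence
\begin{equation}
\label{eq-even}
\psi_j\le F_{i-1}^{(10e\Delta)}(b)\qquad (j=2i-1,\ 2i)\ .
\end{equation}
For $j=2i+1$, Eqn.~(\ref{eq-even}) in turn gives
$M_{\nu+1}\le e+F_{i-1}^{(10b)}(M_\nu)\le F_{i-1}^{(11b)}(M_\nu)$. Using $b\le F_i(b)$
and Eqn.~(\ref{eq-F2}), we obtain
\begin{equation}
\label{eq-odd}
\psi_j\le F_{i-1}^{(22be\Delta)}(b)\le F_i(23be\Delta)\qquad (j=2i,\ 2i+1)\ .
\end{equation}
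So the left hand side of Eqn.~(\ref{eq-ind}) is at most
$F_i(24b^2)\le F_i^{(4)}(b)$. This completes the induction, and establishes
Eqs.~(\ref{eq-even}) and~(\ref{eq-odd}) for all $i\ge 2$.

\medskip\noindent{\em Step 3: Composition along the path.} \
The bounds in Eqs.~(\ref{eq-low}), (\ref{eq-even}), and~(\ref{eq-odd}) increase with
$b$. We may therefore bound $L_h$ by inserting $e=2$ and, for $b$, any upper bound on
$L_{h-1}$. Recall that $p$ staircases of order $k$ are followed by $H-p$ staircases of
order $k-1$.

If $k=1$, then $L_H\le 3(10\Delta)^p+2H\le(50H\Delta)^p$.

If $k=2$, then $L_H\le 3^{(18\Delta)^p}(10\Delta)^H$, and so
$\log_2 L_H\le(54H\Delta)^p$.

If $k=3$, then $L_1\le F_1^{(2)}(44\Delta)$. For $q\ge 2$, Eqn.~(\ref{eq-F1}) applied in
the exponent gives $(F_1^{(q)}(x))^u\le F_1^{(q)}(x+u)$. Hence a bound $F_1^{(q)}(x)$ on
$L_{h-1}$ yields the bound $F_1^{(q+1)}(x+22\Delta)$ on $L_h$ if $j_h=3$, and the bound
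$F_1^{(q)}(x+18\Delta)$ if $j_h=2$. Thus $L_H\le F_1^{(p+1)}(44H\Delta)$.

If $k=2i\ge 4$, then Eqn.~(\ref{eq-even}) applies at every node. Since $3\le F_i(2)$,
Eqn.~(\ref{eq-F2}) gives $L_H\le F_{i-1}^{(20H\Delta)}(3)\le F_i(20H\Delta+2)$.

If $k=2i+1\ge 5$, then $L_1\le F_i(138\Delta)$ by Eqn.~(\ref{eq-odd}). Suppose that
$L_{h-1}\le F_i^{(q)}(x)$ with $q\ge 1$. If $j_h=k$, then Eqs.~(\ref{eq-odd})
and~(\ref{eq-F1}) give $L_h\le F_i^{(q+1)}(x+46\Delta)$. If $j_h=k-1$, then
Eqs.~(\ref{eq-even}) and~(\ref{eq-F2}) give $L_h\le F_i^{(q)}(x+20\Delta)$. Thus
$L_H\le F_i^{(p)}(138H\Delta)$.

In every case, $L_H\le\Phi_{k,p}(138H\Delta)$.
\hfill$\Box$

\end{document}
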